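# THE EXACT EXPONENT OF THE BEST EDGEWORTH APPROXIMATION FOR A KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

### Abstract

The known Edgeworth expansions for the kernel density estimator have a fixed number of terms and a residual of polynomial order. We bound the residual from above and below for all numbers of terms simultaneously. Suppose that the kernel $K$ is bounded with compact support, the density $f$ is continuous and positive at $x_0$, $h_n\to0$ and $nh_n\to\infty$. Then the best truncation of the Edgeworth series of the standardized estimator has uniform error
$$\exp\{-(B+o(1))\,nh_nf(x_0)\},$$
where $B$ is given by a formula involving $K$ alone. The constant $B$ is positive if and only if $K$ satisfies a Cramér condition. In that case we also find the exact error exponent for every number of terms proportional to $nh_n$. For bounded $f$, the results also cover kernels such as the Gaussian one. For the Epanechnikov kernel, $1.32<B<1.36$.

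*Key Words and Phrases:* Kernel estimator, Density function, Edgeworth expansion, Optimal truncation, Exponentially small residual.

## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from a density $f$, and fix $x_0\in\mathbf R$. Given a kernel $K$ with $\int K(u)du=1$ and a bandwidth $h_n$, the estimator of Rosenblatt (1956) and Parzen (1962) and its standardized version are
$$\hat f_n(x_0)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x_0-X_i}{h_n}\Big),\qquad S_n=\frac{\hat f_n(x_0)-E[\hat f_n(x_0)]}{\sqrt{Var(\hat f_n(x_0))}}.$$

Edgeworth expansions for $S_n$ go back to Hall (1991); see also Hall (1992). Umeno and Maesono (2013) treated compactly supported kernels and $h_n=cn^{-1/4}$, and gave an explicit expansion with residual $o(n^{-3/4})$. Withers and Nadarajah (2008) derived Edgeworth and Cornish–Fisher expansions for confidence intervals. Calonico, Cattaneo and Farrell (2018) included bias correction, and Imai and Nishiyama (2022) included plug-in bandwidths. In these works the number of terms is fixed, and the residual is a power of $nh_n$, $h_n$ or $n$.

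The closest result we know with a growing number of terms is that of Járai (2019), for the density of power law shot noise. In a range of orders $m$, he bounds the relative error of a tilted expansion by a multiple of $C^mm^{m/2}\varrho^{-(m+1)}$. Here $\varrho$ is the large parameter and $C$ is unspecified. The principle that an asymptotic series should be stopped near its least term is classical (see Boyd (1999)).

This paper determines how far the Edgeworth series can improve the normal approximation of $S_n$. We assume that the kernel is bounded and the density is continuous and positive at $x_0$; the full conditions are (A1)–(A3) below. Under a Cramér condition we prove an upper bound for every number of terms, and we show by a lower bound that the two rate constants in it are exact. For the Epanechnikov kernel and $h_n=cn^{-1/4}$, a suitable growing number of terms reduces the residual from $o(n^{-3/4})$ to $\exp\{-(B+o(1))cf(x_0)n^{3/4}\}$, and no number of terms gives a larger exponent. We treat the standardized estimator only.

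Section 2 states the results. Section 3 compares the approximations for the Epanechnikov kernel. The proofs are in Section 4.

## 2. Asymptotic expansion

We assume the following conditions.

**(A1)** $h_n\to0$ and $nh_n\to\infty$.

**(A2)** $K$ is bounded and integrable, and $\int K(u)du=1$. Either (a) $K$ has compact support, or (b) $K$ has a continuous nonzero derivative on an open set of infinite Lebesgue measure.

**(A3)** $f$ is continuous at $x_0$ and $f(x_0)>0$. In case (b), $f$ is bounded.

The kernel may be asymmetric and may take negative values. Put
$$N=nh_nf(x_0).$$
Let $\kappa_{n,l}$ be the $l$-th cumulant of the standardized version of $K((x_0-X_1)/h_n)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $H_j$ be the Hermite polynomials. The Edgeworth expansion with $m\ge0$ correction terms is
$$G_m(y)=\Phi(y)+\phi(y)\sum_{j=1}^mn^{-j/2}Q_{n,j}(y),$$
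$$Q_{n,j}(y)=-\sum H_{j+2(r_1+\cdots+r_j)-1}(y)\prod_{l=1}^j\frac1{r_l!}\Big(\frac{\kappa_{n,l+2}}{(l+2)!}\Big)^{r_l}.$$
The last sum runs over nonnegative integers with $r_1+2r_2+\cdots+jr_j=j$. We study the residual
$$\Delta_{n,m}=\sup_y|P(S_n\le y)-G_m(y)|.$$

For complex $z$ and real $s$, define
$$V(z)=\frac1{z^2}\int\{e^{zK(u)}-1-zK(u)\}du=\sum_{j=0}^\infty\frac{z^j}{(j+2)!}\int K^{j+2}(u)du,$$
$$g(z)=|z|^2\,\mathrm{Re}\,V(z),\qquad \psi(s)=g(is)=\int\{1-\cos(sK(u))\}du.$$
The function $V$ is entire and nonconstant. For $a>0$, let $\Omega_a$ be the connected component of $\{z:g(z)<a\}$ that contains $0$. The residual is governed by the constants
$$A=\inf\{a>0:\ \Omega_a\text{ is unbounded}\},$$
$$B=\inf\{b>0:\ \text{an unbounded component of }\{g<b\}\text{ meets the imaginary axis}\}.$$
They depend only on $K$. Thus $A$ is the height of $g$ that must be reached to travel from the origin to infinity. The constant $B$ is the corresponding height when the start may be anywhere on the imaginary axis.

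**LEMMA 2.1.** *Under (A2), we have $0<A<\infty$ and $0\le B\le A$. Moreover, $B>0$ if and only if*
$$\liminf_{|s|\to\infty}\psi(s)>0.\tag{C}$$

PROOF. See Appendix.

By the Riemann–Lebesgue lemma, the Cramér condition (C) holds whenever $K$ has a continuous nonzero derivative on some interval. It takes the place of conditions (4) and (5) of Umeno and Maesono (2013).

For $k,a>0$, put
$$R_k(a)=\Big(\frac{k}{2eaN}\Big)^{k/2}.$$
As a function of $k$, this has minimum $e^{-aN}$, attained at $k=2aN$.

**THEOREM 2.2.** *Assume (A1)–(A3) and (C). Let $0<a<A$ and $0<b<B$. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all $m\ge0$,*
$$\Delta_{n,m}\le C\{R_{m+1}(a)+e^{-bN}\}.\tag{1}$$

PROOF. See Appendix.

For fixed $m$, this gives the classical order $O((nh_n)^{-(m+1)/2})$. What is new is that $C$ and $n_0$ do not depend on $m$, and that the thresholds $A$ and $B$ are exact.

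**THEOREM 2.3.** *Assume (A1)–(A3). Let $a>A$ and $b>B$. There are $m_0$ and $n_0$ such that, for all $n\ge n_0$,*
$$\Delta_{n,m}\ge R_{m+1}(a)\quad\text{for all }m\ge m_0,\tag{2}$$
$$\Delta_{n,m}\ge e^{-bN}\quad\text{for all }m\ge0.\tag{3}$$

PROOF. See Appendix.

**COROLLARY 2.4.** *Under (A1)–(A3),*
$$\inf_{m\ge0}\Delta_{n,m}=\exp\{-(B+o(1))\,nh_nf(x_0)\}.\tag{4}$$
*If also (C) holds and $m_n/N\to\alpha\in(0,\infty)$, then*
$$\lim_{n\to\infty}\frac1N\log\Delta_{n,m_n}=-\min\Big\{B,\ \frac\alpha2\log\frac{2eA}{\alpha}\Big\}.\tag{5}$$
*In particular, under (C) the choice $\alpha=2A$ attains the exponent in (4). The residual tends to $0$ if $\alpha<2eA$, and to infinity if $\alpha>2eA$.*

PROOF. We have $N^{-1}\log R_{m_n+1}(a)\to-\frac\alpha2\log(2ea/\alpha)$. Letting $a\to A$ and $b\to B$ in (1)–(3) gives (5). If $B>0$, then (4) follows from (3) and from (5) with $\alpha=2A$. If $B=0$, it follows from (3) and $\Delta_{n,0}\le1$. ∎

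Next we centre the estimator at $f(x_0)$. Put
$$S_n^*=\frac{\hat f_n(x_0)-f(x_0)}{\sqrt{Var(\hat f_n(x_0))}}=S_n+\beta_n,$$
where $\beta_n$ is the standardized bias. Since $\sup_y|P(S_n^*\le y)-G_m(y-\beta_n)|=\Delta_{n,m}$, the results above apply to $S_n^*$ as well.

Theorem 2.3 of Umeno and Maesono (2013) expands the distribution of $S_n^*$ in powers of $n^{-1/8}$, up to $n^{-6/8}$, with coefficients that do not depend on $n$. For analytic densities, this explicit form also reaches exponential accuracy.

**THEOREM 2.5.** *Let $h_n=cn^{-1/4}$ with $c>0$. Assume (A2)(a), (C) and $\int uK(u)du=0$. Let $f$ be real analytic near $x_0$, with $f(x_0)>0$. Then there are polynomials $P_1,P_2,\dots$, independent of $n$, with the following property. For $0<a<A$ and $0<b<B$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $J\ge0$,*
$$\sup_y\Big|P(S_n^*\le y)-\Phi(y)-\phi(y)\sum_{j=1}^Jn^{-j/8}P_j(y)\Big|\le C\{R_{(J+1)/3}(a)+e^{-bN}\}.$$
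*If $J/N\to6A$, the left side is at most $\exp\{-(B-o(1))cf(x_0)n^{3/4}\}$.*

PROOF. See Appendix.

For the Epanechnikov kernel, $B$ reduces to a one-dimensional minimum.

**THEOREM 2.6.** *Let $K(u)=\frac34(1-u^2)$ for $|u|\le1$, and $K(u)=0$ otherwise. Then $A\ge1.6$, and*
$$B=\min_{s\ge5/2}\int_{-1}^1\{1-\cos(s(1-u^2))\}du,\qquad 1.32<B<1.36.$$

PROOF. See Appendix.

Thus $B<A$ can occur. So can $B=A$. For $K(u)=\frac12e^{-|u|}$, the function $\psi(s)=2\int_0^{|s|/2}x^{-1}(1-\cos x)dx$ increases in $|s|$. Hence $\Omega_b$ is the only component of $\{g<b\}$ that meets the imaginary axis.

## 3. Comparison

Take the Epanechnikov kernel and $h_n=n^{-1/4}$, as in the simulations of Umeno and Maesono (2013). Let $f$ be continuous and positive at $x_0$, so that $N=f(x_0)n^{3/4}$. Table 1 lists asymptotic consequences of Section 2. The fourth row uses $\log(eA)>1.4>B$.

Table 1. (Epanechnikov kernel, $h_n=n^{-1/4}$, $1.32<B<1.36$)

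| Number of terms | Residual $\Delta_{n,m}$ |
|---|---|
| $m=0$ (normal approximation) | $O(n^{-3/8})$ |
| $m=2$ | $O(n^{-9/8})$ |
| $m$ fixed | $O(n^{-3(m+1)/8})$ |
| $m\sim2N$ | $\exp\{-(B+o(1))f(x_0)n^{3/4}\}$ |
| any $m=m_n$ | at least $\exp\{-(B+o(1))f(x_0)n^{3/4}\}$ |
| $m\sim\alpha N$, $\alpha>2eA$ | tends to infinity |

The estimator has an atom at zero of mass $\exp\{-(2+o(1))N\}$, which limits every continuous approximation. Since $B<2$, the Edgeworth series reaches its limit of accuracy before this atom matters.

## 4. Appendix

Throughout, $k=m+1$, $\zeta=it/\sqrt N$ and $D_r=\{z:|z|<r\}$. The letter $C$ denotes positive constants that do not depend on $n$, $m$ or $t$.

### Proof of Lemma 2.1

We first show that, for $a>0$,
$$\text{every bounded component of }\{g<a\}\text{ contains }0.\tag{6}$$
Suppose that a bounded component $D$ does not. Since $g=a$ on $\partial D$, we have $0\notin\overline D$. The function $\mathrm{Re}\,V(z)-a|z|^{-2}$ is then superharmonic near $\overline D$, zero on $\partial D$ and negative in $D$. This contradicts the minimum principle.

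Since $V(0)>0$, the function $g$ is positive on a small circle $|z|=\delta$. Hence $A>0$. The set $\{\mathrm{Re}\,V<0\}$ is nonempty by Liouville's theorem, and its components are unbounded by the minimum principle. Joining one of them to $0$ by a segment shows that $A<\infty$. Clearly $B\le A$.

If $0<b<B$, then by (6) the set $\{is:\psi(s)<b\}$ lies in the bounded set $\Omega_b$. So (C) holds.

Conversely, assume (C). Then $\psi$ has no zero $s\ne0$, because all integer multiples of a zero are zeros. Hence $g$ is bounded below by some $b_0>0$ on $\{|z|=\delta\}\cup\{is:|s|\ge\delta\}$. For $b\le b_0$, every component of $\{g<b\}$ that meets the imaginary axis lies in $D_\delta$. Thus $B\ge b_0$. ∎

### Proof of Theorem 2.2

Put
$$Y_i=K\Big(\frac{x_0-X_i}{h_n}\Big),\qquad T_n=\frac1{\sqrt N}\sum_{i=1}^n(Y_i-EY_i),\qquad\sigma_n^2=Var(T_n).$$
Then $S_n=T_n/\sigma_n$. Let $F_n$ and $\varphi_n$ be the distribution function and the characteristic function of $T_n$. We have $Ee^{zY_1}=1+h_nM_n(z)$, where
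$$M_n(z)=\int(e^{zK(u)}-1)f(x_0-h_nu)du.$$
By dominated convergence, $M_n(z)\to f(x_0)\int(e^{zK(u)}-1)du$ locally uniformly. Define
$$V_n(z)=\frac{\log\{1+h_nM_n(z)\}-h_nzM_n'(0)}{h_nf(x_0)z^2}.\tag{7}$$
On every fixed disc, $V_n$ is holomorphic for large $n$ and converges uniformly to $V$. Its Taylor coefficients are real, and $\sigma_n^2=2V_n(0)$. For $\zeta$ in such a disc,
$$\varphi_n(t)=\exp\{-t^2V_n(\zeta)\}.\tag{8}$$

Write $e^{-xV_n(z)}=\sum_jc_{n,j}(x)z^j$. For small $\varepsilon$,
$$-t^2V_n(\varepsilon\zeta)=\sum_{l\ge0}\frac{\kappa_{n,l+2}(i\sigma_nt)^{l+2}}{(l+2)!}\,n^{-l/2}\varepsilon^l.$$
The transform of the Edgeworth expansion is obtained by exponentiating this series, keeping the powers up to $\varepsilon^m$, and setting $\varepsilon=1$. Hence the Fourier–Stieltjes transform of $G_m(y/\sigma_n)$ is
$$\omega_{n,m}(t)=\sum_{j=0}^mc_{n,j}(t^2)\zeta^j\qquad(t\in\mathbf R).\tag{9}$$

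**LEMMA 4.1.** *Let $0<b<b'$. For large $n$, we have $|\varphi_n(s\sqrt N)|\le e^{-bN}$ for all $s$ with $\psi(s)\ge b'$.*

PROOF. In case (a),
$$1-|Ee^{isY_1}|^2=E[1-\cos s(Y_1-Y_2)]\ge2P(Y_1=0)E[1-\cos sY_1].$$
The right side is $2h_nf(x_0)\{\psi(s)+o(1)\}$, uniformly in $s$. This gives the claim.

In case (b), choose in the given open set a finite union $I$ of compact intervals, of total length at least $b+2$. By a change of variable and the Riemann–Lebesgue lemma, there is $s_0$ such that $|\int_Ie^{isK(u)}du|\le1$ for $|s|\ge s_0$. For these $s$ and large $n$,
$$|Ee^{isY_1}|\le1-h_n\int_If(x_0-h_nu)du+h_n\Big|\int_Ie^{isK(u)}f(x_0-h_nu)du\Big|\le1-bh_nf(x_0).$$
For $|s|\le s_0$, (8) gives $|\varphi_n(s\sqrt N)|=\exp\{-N(\psi(s)+o(1))\}$ uniformly. ∎

**LEMMA 4.2.** *Let $0<a<a_1<A$. There is a smooth function $\chi:\mathbf C\to[0,1]$ with compact support in $\Omega_{a_1}$, equal to $1$ on $\Omega_a$, and satisfying $\chi(\bar z)=\chi(z)$, with the following property. For large $n$ and all $m\ge0$,*
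$$\sup_t|\chi(\zeta)\varphi_n(t)-\omega_{n,m}(t)|+\int_{-\infty}^\infty|\chi(\zeta)\varphi_n(t)-\omega_{n,m}(t)|\frac{dt}{|t|}\le CR_k(a).$$

PROOF. Take $a<a'<a''<a_1$. Let $\theta:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,a']$ and to $0$ on $[a'',\infty)$. Set $\chi=\theta\circ g$ on the bounded set $\Omega_{a_1}$, and $\chi=0$ elsewhere. This function is smooth because $g=a_1$ on $\partial\Omega_{a_1}$.

On the compact support $\Sigma$ of $\bar\partial\chi$ we have $g\ge a'$. So $\Sigma$ lies in an annulus $0<r_1\le|z|\le r_2$, and $|z|^2\mathrm{Re}\,V_n(z)\ge a$ on $\Sigma$ for large $n$.

Let $d^2z$ denote area measure. By the Cauchy–Pompeiu formula, for every $w\in\mathbf C$,
$$\chi(w)e^{-xV_n(w)}=-\frac1\pi\int_\Sigma\frac{e^{-xV_n(z)}\,\bar\partial\chi(z)}{z-w}d^2z,$$
where the left side is $0$ off the support of $\chi$. Expanding at $w=0$ gives
$$c_{n,j}(x)=-\frac1\pi\int_\Sigma e^{-xV_n(z)}z^{-j-1}\,\bar\partial\chi(z)\,d^2z.\tag{10}$$
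Take $x=t^2$ and $w=\zeta$. By (8), (9) and summation of a geometric series,
$$\chi(\zeta)\varphi_n(t)-\omega_{n,m}(t)=-\frac1\pi\int_\Sigma\Big(\frac\zeta z\Big)^k\frac{e^{-t^2V_n(z)}\,\bar\partial\chi(z)}{z-\zeta}d^2z.$$
The integral $\int_\Sigma|z-\zeta|^{-1}d^2z$ is bounded uniformly in $\zeta$. So the last display is at most $CN^{-k/2}\Pi_k(t;a)$ in modulus, where
$$\Pi_k(t;a)=\max_{r_1\le r\le r_2}(|t|/r)^ke^{-at^2/r^2}.$$
The function $u^ke^{-au^2}$ is unimodal on $u>0$, with maximum $(k/2ea)^{k/2}$. This bounds $\sup_t\Pi_k(t;a)$. By unimodality and Stirling's formula,
$$\int_0^\infty\Pi_k(t;a)\frac{dt}t=\frac{\Gamma(k/2)}{2a^{k/2}}+\Big(\frac k{2ea}\Big)^{k/2}\log\frac{r_2}{r_1}\le C\Big(\frac k{2ea}\Big)^{k/2}.\tag{11}$$
The lemma follows. ∎

We now prove (1). Increasing $a$ strengthens the claim, so assume $a>b$. Choose $b<b_1<b_2<\min(a,B)$, and take $\chi$ from Lemma 4.2.

If $\psi(s)<b_2$, then $is\in\Omega_{b_2}\subset\Omega_a$ by the definition of $B$ and (6). Hence $\chi(is)=1$. By Lemma 4.1, for large $n$,
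$$\chi(\zeta)\ne1\quad\text{implies}\quad|t|\ge\sqrt N/C\ \text{ and }\ |\varphi_n(t)|\le e^{-b_1N}.$$

We use the smoothing lemma of Esséen (1945). Let $F$ be a distribution function. Let $H$ be a real differentiable function of bounded variation with $H(-\infty)=0$ and $H(\infty)=1$. If $\hat F$ and $\hat H$ are their Fourier–Stieltjes transforms, then for all $T>0$, with an absolute constant $C$,
$$\sup|F-H|\le C\int_{-T}^T|\hat F(t)-\hat H(t)|\frac{dt}{|t|}+\frac{C\sup|H'|}T.$$

Take $F=F_n$ and $\hat H(t)=\chi(it/\sqrt N)\varphi_n(t)$. Then $H$ is the convolution of $F_n$ with a real Schwartz function of integral one, and $|H'|\le C\sqrt N$. The choice $T=\sqrt Ne^{bN}$ gives
$$\sup|F_n-H|\le CNe^{-b_1N}+Ce^{-bN}\le Ce^{-bN}.$$
Fourier inversion and Lemma 4.2 give $\sup_y|H(y)-G_m(y/\sigma_n)|\le CR_k(a)$. Adding the two bounds proves (1). ∎

### Proof of Theorem 2.3

We evaluate $\varphi_n-\omega_{n,m}$ by the saddle point method near $t^2=k\tau$, for a suitable $\tau>0$. We must show that saddle points exist at the height determined by $A$, and that their contributions do not cancel.

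Put
$$W_\tau(z)=ze^{\tau V(z)}.$$
Let $U_\tau(r)$ be the component of $\{|W_\tau|<r\}$ that contains $0$, and let
$$\rho(\tau)=\sup\{r>0:U_\tau(r)\text{ is bounded}\}.$$
Then $\rho(\tau)\ge\min_{|z|=1}|W_\tau(z)|>0$. The only zero of $W_\tau$ is a simple zero at $0$. So, by the minimum modulus principle, every bounded component of $\{|W_\tau|<r\}$ contains $0$.

For $r<\rho(\tau)$, the map $W_\tau:U_\tau(r)\to D_r$ is proper of degree one, and hence biholomorphic. If $\rho(\tau)$ were infinite, the inverse would be an injective entire function. It would then be linear, and $V$ would be constant. Thus $\rho(\tau)<\infty$. Taking the union over $r<\rho(\tau)$, we see that $W_\tau$ maps $U_\tau(\rho(\tau))$ biholomorphically onto $D_{\rho(\tau)}$.

We also need the fact that
$$s\mapsto\int K(u)\{1-\cos(sK(u))\}du\quad\text{is not identically zero.}\tag{12}$$
Indeed, its average over $[0,T]$ tends to $\int K(u)du=1$ by dominated convergence. Since $(z^2V(z))'=\int K(u)(e^{zK(u)}-1)du$, it follows that $V$ is not even.

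**LEMMA 4.3.** *Let $a>A$, and let $\mathcal N$ be a countable set. There is $\tau\in(0,\infty)\setminus\mathcal N$ such that*

*(i) $\rho(\tau)^2<2ea\tau$;*

*(ii) $U_\tau(\rho(\tau))$ is bounded;*

*(iii) the zeros of $W_\tau'$ are simple, and $V$ takes distinct values at them.*

PROOF. *Step 1: (i) holds for some $\tau$.* Fix $a_1\in(A,a)$ and put $r(\tau)=\sqrt{2ea_1\tau}$. Suppose that $\rho(\tau)>r(\tau)$ for all $\tau>0$. Let
$$\mathcal S=\{(z,\tau):|W_\tau(z)|<r(\tau)\}.$$
Call a point of $\mathcal S$ *inner* if $z\in U_\tau(r(\tau))$.

Being inner is a locally constant property on $\mathcal S$. To see this, fix $\tau_0$, and put $D=U_{\tau_0}(r_0)$ with $r(\tau_0)<r_0<\rho(\tau_0)$. This set is bounded, and $|W_\tau|>r(\tau)$ on $\partial D$ for $\tau$ near $\tau_0$. For such $\tau$, each component of $\{|W_\tau|<r(\tau)\}$ lies either in $D$ or outside $\overline D$. A component in $D$ is bounded, so it contains $0$. Thus $(z,\tau)\in\mathcal S$ is inner exactly when $z\in D$, and $z$ is never on $\partial D$.

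For $z\in\Omega_{a_1}\setminus\{0\}$, put $\tau(z)=|z|^2/(2a_1)$. Then
$$|W_{\tau(z)}(z)|^2=|z|^2e^{g(z)/a_1}<e|z|^2=r(\tau(z))^2,$$
so $(z,\tau(z))\in\mathcal S$. For small $z$ this point is inner, because $|W_{\tau(z)}|^2<e|z|^2$ on the whole segment $[0,z]$. Since $\Omega_{a_1}\setminus\{0\}$ is connected, all these points are inner.

Choose $\delta>0$ with $\mathrm{Re}\,V\ge V(0)/2$ on $|z|=\delta$. For large $\tau$ we have $|W_\tau|>r(\tau)$ on this circle, so $U_\tau(r(\tau))\subset D_\delta$. Hence $(z,\tau(z))$ is not inner for large $|z|$. As $\Omega_{a_1}$ is unbounded, this is a contradiction.

*Step 2: (i) holds on an interval, and (ii) holds for almost every $\tau$.* We adapt the monotonicity argument of Struwe (1988). Put
$$\lambda=1/\tau,\qquad L_\lambda(z)=\mathrm{Re}\,V(z)+\lambda\log|z|=\lambda\log|W_\tau(z)|,\qquad\nu(\lambda)=\lambda\log\rho(\tau).$$
By the definition of $\rho$,
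$$\nu(\lambda)\le\sup_{z\in\mathcal C}L_\lambda(z)\quad\text{for every unbounded connected set }\mathcal C\ni0.\tag{13}$$
Also $\nu(\lambda)\ge c_0:=\min_{|z|=1}\mathrm{Re}\,V(z)$.

Restrict $\lambda$ to a compact interval in $(0,\infty)$. Choose $\delta\in(0,1)$ such that $L_\lambda\le c_0$ on $D_\delta$ for all these $\lambda$. Let $\lambda'<\lambda$ and $c'>\nu(\lambda)$. The component of $\{L_\lambda<c'\}$ containing $0$ is unbounded, and on it $L_{\lambda'}\le c'+(\lambda-\lambda')\log(1/\delta)$. By (13),
$$\nu(\lambda')\le\nu(\lambda)+(\lambda-\lambda')\log(1/\delta).$$
It follows that (i) holds on an interval to the right of the $\tau$ found in Step 1. It also follows that $\nu(\lambda)+\lambda\log(1/\delta)$ is nondecreasing. Hence $\nu$ has a finite derivative almost everywhere.

Suppose that $U=U_\tau(\rho(\tau))$ is unbounded, and let $R>1$. By real analyticity, $\{L_\lambda<\nu(\lambda)\}\cap\{|z|=R\}$ has finitely many components. Each component of $U\cap\{|z|\ge R\}$ contains one of them, since each of its points is joined to $0$ by a path in $U$. So some component $\mathcal C$ of $U\cap\{|z|\ge R\}$ is unbounded.

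Join $\mathcal C$ to $0$ by a compact path in $U$. The maximum of $L_\lambda$ on this path is strictly less than $\nu(\lambda)$. Therefore, for $\lambda'<\lambda$ close to $\lambda$,
$$L_{\lambda'}\le\nu(\lambda)-(\lambda-\lambda')\log R$$
both on the path and on $\mathcal C$. By (13),
$$\liminf_{\lambda'\uparrow\lambda}\frac{\nu(\lambda)-\nu(\lambda')}{\lambda-\lambda'}\ge\log R.$$
Since $R$ is arbitrary, $\nu$ has no finite derivative at $\lambda$. Thus (ii) holds for almost every $\tau$.

*Step 3: (iii) fails for at most countably many $\tau$.* The zeros of $W_\tau'$ are the solutions of $q(z)=-1/\tau$, where $q(z)=zV'(z)$. This nonconstant entire function has countably many critical values. So the zeros are simple for all but countably many $\tau$.

Two distinct simple zeros lie in two disjoint discs, with rational centres and radii, on each of which $q$ is injective. Fix such a pair of discs. Let $z_1(w)$ and $z_2(w)$ be the corresponding inverses of $q$, on a component of their common domain with $w=0$ removed. There are countably many choices of discs and component. So it suffices to show that $V(z_1(w))-V(z_2(w))$ is not identically zero.

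If it were, differentiation would give $wz_1'/z_1=wz_2'/z_2$. Hence $z_2=\epsilon z_1$ for a constant $\epsilon$, and $V(\epsilon z)\equiv V(z)$. The coefficient of $z^2$ in $V$ is $\int K^4(u)du/24>0$, so $\epsilon=\pm1$. But $V$ is not even and the discs are disjoint, a contradiction.

The three steps together prove the lemma. ∎

The next lemma follows the usual singularity analysis of inverse functions (see Flajolet and Sedgewick (2009)).

**LEMMA 4.4.** *Let $\tau$ satisfy (ii) and (iii). Write $W=W_\tau$, $\rho=\rho(\tau)$ and $\widetilde W_n(z)=ze^{\tau V_n(z)}$. Let $\zeta_*$ be a point with $W'(\zeta_*)\ne0$. Then there exist*

- *a nonempty set $\{z_1,\dots,z_p\}$ of zeros of $W'$, closed under conjugation, with $|W(z_l)|=\rho$;*
- *nonzero constants $C_1,\dots,C_p$;*
- *a closed curve $\gamma$ that avoids $0$ and $\zeta_*$ and winds once around $0$,*

*with the following property. Let $z_{l,n}$ be the zero of $\widetilde W_n'$ that tends to $z_l$. Let $u_n(z,x)$ be holomorphic in $z$ and converge to a bounded function $u(z,x)$, uniformly for $z$ in a neighbourhood of $\gamma$ and $x\in[0,1]$. Then, as $n,k\to\infty$, uniformly in $x$,*
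$$\frac1{2\pi i}\int_\gamma\widetilde W_n(z)^{-k}u_n(z,x)dz=\frac1{\sqrt k}\sum_{l=1}^p\widetilde W_n(z_{l,n})^{-k}\{C_lu(z_l,x)+o(1)\}.$$

PROOF. Let $U=U_\tau(\rho)$, and let $Z:D_\rho\to U$ be the inverse of $W$. The cluster set of $Z$ at $w\in\partial D_\rho$ is a connected subset of the finite set $\overline U\cap W^{-1}(w)$. So $Z$ extends continuously to $\overline{D_\rho}$. It continues analytically across $w$ whenever $W'(Z(w))\ne0$.

Let $z_1,\dots,z_p$ be the zeros of $W'$ on $\partial U$. This set is closed under conjugation, and the points $w_l=W(z_l)$ are distinct. Suppose that the set is empty. Then $Z$ continues to a larger disc, with $W(Z(w))=w$. For $r$ slightly larger than $\rho$, the set $Z(D_r)$ is a bounded domain containing $0$, with $|W|=r$ on its boundary. This contradicts the definition of $\rho$. Hence $p\ge1$.

By (iii), there is a conformal map $\Lambda_l$ near $0$ with
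$$\Lambda_l(0)=z_l,\qquad W(\Lambda_l(\xi))=w_l(1+\xi^2).$$
Near $w_l$ we have $Z(w)=\Lambda_l(\pm i\sqrt{1-w/w_l})$, with a fixed sign. Thus, for $r>\rho$ close to $\rho$, the function $Z$ continues to $D_r$ slit radially outward from each $w_l$. It is continuous up to the boundary, with separate values on the two banks of each slit.

Let $\gamma$ be the image under $Z$ of the boundary of this slit disc. It winds once around $0$, since the only zero of $Z$ is a simple zero at $0$. The two banks of the $l$-th slit are mapped onto the arc
$$\{\Lambda_l(\xi):\xi\in\mathbf R,\ \xi^2\le r/\rho-1\},$$
traversed once. On the rest of $\gamma$ we have $|W|=r$. So $\rho\le|W|\le r$ on $\gamma$, with $|W|=\rho$ only at the points $z_l$. In particular, $\zeta_*\notin\gamma$ if $r$ is close enough to $\rho$.

By Hurwitz's theorem, $z_{l,n}$ exists and is a simple zero for large $n$. Near $z_l$, the quotient
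$$\{\widetilde W_n(z)/\widetilde W_n(z_{l,n})-1\}/(z-z_{l,n})^2$$
converges uniformly to a function without zeros. Taking square roots and inverting, we obtain conformal maps $\Lambda_{l,n}\to\Lambda_l$ on a fixed disc, with $\widetilde W_n(\Lambda_{l,n}(\xi))=\widetilde W_n(z_{l,n})(1+\xi^2)$.

Fix a small $\varepsilon>0$. Replace the arc $\Lambda_l([-\varepsilon,\varepsilon])$ by $\Lambda_{l,n}([-\varepsilon,\varepsilon])$ and two segments whose lengths tend to zero. By Cauchy's theorem, this leaves the integral unchanged. The integral over the new arc is $\pm\widetilde W_n(z_{l,n})^{-k}$ times
$$\int_{-\varepsilon}^{\varepsilon}\frac{u_n(\Lambda_{l,n}(\xi),x)\Lambda_{l,n}'(\xi)}{(1+\xi^2)^k}d\xi=\sqrt{\frac\pi k}\{\Lambda_l'(0)u(z_l,x)+o(1)\}.$$
Here we rescaled $\xi$ by $\sqrt k$ and used dominated convergence. Away from the $p$ new arcs, $|\widetilde W_n|\ge r'$ for a fixed $r'>\rho$. That part of the integral is $O(r'^{-k})$, which is absorbed in the error terms because $|\widetilde W_n(z_{l,n})|\to\rho$. ∎

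We pass from transforms to distribution functions by the following inequality. For every smooth $\eta$ with compact support,
$$\Big|\int\{\varphi_n(t)-\omega_{n,m}(t)\}\eta(t)dt\Big|\le C\Delta_{n,m}\{\|t\eta\|_2+\|(t\eta)'\|_2\}.\tag{14}$$
To prove it, put $\hat\eta(y)=\int e^{ity}\eta(t)dt$. Integration by parts bounds the left side by $\Delta_{n,m}\|\hat\eta'\|_1$. The Cauchy–Schwarz inequality and Plancherel's theorem then give (14).

*Proof of (2).* Suppose that (2) fails. Then $\Delta_{n,m}<R_k(a)$ along a sequence with $n,k\to\infty$. Pass to a subsequence with $k/N\to\alpha\in[0,\infty]$.

If $0<\alpha<\infty$, put $s=\sqrt{\alpha\tau}$, $\zeta_*=is$ and
$$v_0=V(\zeta_*)+\tfrac12\zeta_*V'(\zeta_*).$$
Then $\mathrm{Im}\,v_0=(2s)^{-1}\int K(u)\{1-\cos(sK(u))\}du$. Let $\mathcal N$ be the set of $\tau$ for which $v_0$ is real or $W_\tau'(\zeta_*)=0$. The second condition reads $1+is^3V'(is)/\alpha=0$. By analyticity in $s$ and (12), $\mathcal N$ is countable. If $\alpha$ is $0$ or $\infty$, put $\mathcal N=\emptyset$ and $\zeta_*=0$.

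Choose $\tau$ by Lemma 4.3, and then $\gamma$ by Lemma 4.4. For $x\in[0,1]$, let $t=\sqrt{k\tau+x}$. Let $t_0$ and $\zeta_0$ be the values of $t$ and $\zeta$ at $x=0$.

Eventually the winding number $\iota$ of $\gamma$ around $\zeta$ does not depend on $n$ or $x$. It is $1$ if $\alpha=0$, and $0$ if $\alpha=\infty$. By (8), (9) and the residue theorem,
$$\varphi_n(t)-\omega_{n,m}(t)=(1-\iota)\varphi_n(t)+\frac{\zeta^k}{2\pi i}\int_\gamma\widetilde W_n(z)^{-k}\frac{e^{-xV_n(z)}}{z-\zeta}dz.\tag{15}$$

We have $(\zeta/\zeta_0)^k\to e^{x/(2\tau)}$. Near $\gamma$, the function $(1+|\zeta_0|)/(z-\zeta)$ converges uniformly to $(1+|\zeta_*|)/(z-\zeta_*)$ if $\alpha<\infty$, and to $i$ if $\alpha=\infty$. Put $v_l=V(z_l)-1/(2\tau)$ for $1\le l\le p$. These numbers are distinct by (iii). By Lemma 4.4, the last term of (15) equals $\sum_{l=1}^pd_{l,n}\{e^{-v_lx}+o(1)\}$, where
$$d_{l,n}=\frac{C_l'\,\zeta_0^k}{(1+|\zeta_0|)\sqrt k}\,\widetilde W_n(z_{l,n})^{-k}$$
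and the $C_l'$ are nonzero constants. Since $|\zeta_0|^2=k\tau/N\le k\tau$ eventually,
$$|d_{l,n}|=\Big\{(1+o(1))\frac{k\tau}{N\rho^2}\Big\}^{k/2}\qquad(1\le l\le p).\tag{16}$$
If $z_{l'}=\bar z_l$, then $z_{l',n}=\bar z_{l,n}$, so $|d_{l',n}|/|d_{l,n}|$ is a positive constant.

Now consider the first term on the right of (15).

- If $\alpha=0$, it vanishes.
- If $\alpha=\infty$, it is bounded by $1$, which is $o(|d_{1,n}|)$ by (16).
- If $0<\alpha<\infty$, then $\frac d{dx}\{t^2V_n(\zeta)\}=V_n(\zeta)+\frac12\zeta V_n'(\zeta)\to v_0$. So the term equals $d_{0,n}\{e^{-v_0x}+o(1)\}$, with $d_{0,n}=(1-\iota)\varphi_n(t_0)$.

In the first two cases we omit the index $l=0$ below.

Let $\mu_n=\max_l|d_{l,n}|$. Along a further subsequence, $d_{l,n}/\mu_n\to d_l$, and the limits are not all zero. Uniformly in $x\in[0,1]$,
$$\mu_n^{-1}\{\varphi_n(t)-\omega_{n,m}(t)\}\to\Xi(x):=\sum_ld_le^{-v_lx}.$$

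The function $\Xi$ is not identically zero. Indeed, exponentials with distinct exponents are linearly independent. So $\Xi\equiv0$ would require $v_0=v_l$ and $d_l=-d_0\ne0$ for some $l\ge1$, with all other coefficients zero. Since $v_0$ is not real, $z_l$ would not be real. The coefficient belonging to $\bar z_l$ would then be nonzero too, a contradiction.

Choose a smooth $\eta_0$ with compact support in $(0,1)$ and $\int\Xi(x)\eta_0(x)dx\ne0$. Apply (14) with $\eta(t)=2t\eta_0(t^2-k\tau)$ for $t>0$, and $\eta(t)=0$ otherwise. The norms in (14) are $O(k^{3/2})$. By (16),
$$\Delta_{n,m}\ge\frac{\mu_n}{Ck^{3/2}}\ge\Big\{(1+o(1))\frac{k\tau}{N\rho^2}\Big\}^{k/2}.$$
Since $\tau/\rho^2>1/(2ea)$ by (i), this contradicts $\Delta_{n,m}<R_k(a)$.

*Proof of (3).* Suppose that $\Delta_{n,m}<e^{-bN}$ along a sequence with $n\to\infty$ and $m=m_n$.

First assume that $m$ is constant along a subsequence. Let $j$ be the least even integer greater than $m$, and let $c_j(x)$ be the coefficient of $z^j$ in $e^{-xV(z)}$. By (8) and (9), uniformly for $t\in[0,1]$,
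$$N^{j/2}\,\mathrm{Re}\{\varphi_n(t)-\omega_{n,m}(t)\}\to(it)^jc_j(t^2).$$
The limit is not identically zero, because $c_j'(0)=-\int K^{j+2}(u)du/(j+2)!<0$. Inequality (14), with a fixed real $\eta$, gives $\Delta_{n,m}\ge N^{-j/2}/C$. This is a contradiction.

Hence $m\to\infty$. By (2), for each $a'>A$ we eventually have $R_k(a')<e^{-bN}$. This implies $k<2ea'N$. It also implies $b\le A$, because $R_k(a')\ge e^{-a'N}$.

Choose $B<b_1<b_2<b$. Then choose $b_1<a_0<a_1<A<a'$ with $ea'\log(a'/a_0)<b-b_2$. Eventually
$$R_k(a_0)=R_k(a')(a'/a_0)^{k/2}\le e^{-b_2N}.$$
Some point $is$ lies in an unbounded component of $\{g<b_1\}$. This component does not meet $\Omega_{a_1}$, since otherwise it would be contained in that bounded set. So the function $\chi$ given by Lemma 4.2 for the pair $(a_0,a_1)$ vanishes near $is$. For $|t-s\sqrt N|\le1$ and large $n$, Lemma 4.2 and (8) therefore give
$$|\omega_{n,m}(t)|\le Ce^{-b_2N},\qquad|\varphi_n(t)|\ge e^{-b_1N}.$$

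Let $\eta_0$ be a smooth probability density supported in $[-1,1]$. Apply (14) with
$$\eta(t)=\eta_0(t-s\sqrt N)\exp\{it^2\,\mathrm{Im}\,V_n(\zeta)\}.$$
Then $\varphi_n\eta=|\varphi_n\eta|$, and the norms in (14) are $O(N)$. Hence
$$CN\Delta_{n,m}\ge e^{-b_1N}-Ce^{-b_2N}.$$
This contradicts $\Delta_{n,m}<e^{-bN}$. ∎

### Proof of Theorem 2.5

Fix $a<a_1<a_2<A$. Take $\chi$ and $\Sigma$ from the proof of Lemma 4.2, chosen so that $g>a_2$ on $\Sigma$.

In $M_n$ and in (7), replace $h_n$ by $c\delta^2$ with $\delta$ complex. Denote the resulting functions by $M(z;\delta)$ and $V(z;\delta)$. Since $f$ is analytic and $K$ has compact support, they are holomorphic for $z$ in a disc containing the support of $\chi$ and for $|\delta|\le\delta_0$, if $\delta_0$ is small. Also $V(z;0)=V(z)$. Put
$$\sigma(\delta)=\sqrt{2V(0;\delta)},\qquad\beta(\delta)=\frac{\sqrt{cf(x_0)}}{\delta^3\sigma(\delta)}\Big\{\frac{\partial_zM(0;\delta)}{f(x_0)}-1\Big\}.$$
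The expression in braces is $O(\delta^4)$, because $\int uK(u)du=0$. So $\beta$ is holomorphic and $\beta(0)=0$. At $\delta=n^{-1/8}$ we have $\sigma=\sigma_n$, $\beta=\beta_n$ and $N=cf(x_0)\delta^{-6}$.

Let $c_j(x;\delta)$ be the coefficient of $z^j$ in $e^{-xV(z;\delta)}$. By (9),
$$G_m(y-\beta_n)=\sum_{j=0}^mN^{-j/2}q_j(y;n^{-1/8}),$$
where $q_0(y;\delta)=\Phi(y-\beta)$ and, for $j\ge1$,
$$q_j(y;\delta)=\frac1{2\pi}\int e^{-it(y-\beta)}\Big(\frac{it}\sigma\Big)^jc_j\Big(\frac{t^2}{\sigma^2};\delta\Big)\frac{dt}{-it}.$$
For $j\ge1$, this is $\phi(y-\beta)$ times a polynomial in $y$ whose coefficients are holomorphic in $\delta$. We may therefore define the polynomials $P_j$ by the identity of formal power series
$$\sum_{j\ge0}\{cf(x_0)\}^{-j/2}\delta^{3j}q_j(y;\delta)=\Phi(y)+\phi(y)\sum_{j\ge1}\delta^jP_j(y).$$

If $\delta_0$ is small, then $|z\sigma|^2\,\mathrm{Re}\{V(z;\delta)/\sigma^2\}\ge a_2$ for $z\in\Sigma$ and $|\delta|\le\delta_0$. On the same set,
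$$e^{|t\beta|}\le C\exp\{(a_2-a_1)t^2/|z\sigma|^2\}.$$
Formula (10) holds with $V(z;\delta)$ in place of $V_n(z)$. Together with (11), it gives for $j\ge1$
$$|q_j(y;\delta)|\le C\int\Pi_j(t/|\sigma|;a_1)\frac{dt}{|t|}\le C\Big(\frac j{2ea_1}\Big)^{j/2},$$
uniformly in $j$, in real $y$ and in $|\delta|\le\delta_0$. The final bound also holds for $j=0$, with $0^0=1$.

Put $x=(J+1)/3$ and $m=\lfloor J/3\rfloor$, so that $m<x\le m+1$. The expansion in the theorem is obtained from $G_m(y-\beta_n)$ by replacing each $q_j$ with its Taylor polynomial of degree $J-3j$ in $\delta$.

Let $\delta=n^{-1/8}\le\delta_0/2$ and $D=cf(x_0)\delta_0^{-6}$. Then $(\delta/\delta_0)^{J+1-3j}=(D/N)^{(x-j)/2}$. By Cauchy's estimates, the total error of the replacement is at most
$$CN^{-x/2}\sum_{j=0}^m\Big(\frac j{2ea_1}\Big)^{j/2}D^{(x-j)/2}\le C(m+1)N^{-x/2}\max\Big\{\frac x{2ea_1},D\Big\}^{x/2}\le CR_x(a).$$
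Also $R_{m+1}(a_1)\le CR_x(a)$ for $N\ge1$, because $0\le m+1-x\le2/3$. In both estimates, the inequality $a<a_1$ absorbs factors that are polynomial in $x$.

Theorem 2.2, applied with $a_1$, now gives the stated bound. The last assertion follows by letting $a\uparrow A$ and $b\uparrow B$. ∎

### Proof of Theorem 2.6

Multiplying $K$ by a positive constant only dilates the argument of $g$, and so leaves $A$ and $B$ unchanged. We therefore compute with $1-u^2$ in place of $K$.

The integrals $I_j=\int_{-1}^1(1-u^2)^jdu$ satisfy $I_2=16/15$ and $I_{j+1}/I_j=(2j+2)/(2j+3)$. Hence
$$g(\tfrac52e^{i\theta})=\sum_{j\ge0}g_j\cos j\theta,\qquad g_0=\frac{10}3,\qquad\frac{g_{j+1}}{g_j}=\frac5{2j+7}.$$
The sequence $2g_1-g_2,\ g_1,\ g_2,\dots$ is convex. Indeed, $g_1-2g_2+g_3=\frac{14}{99}g_1$, and $g_{j+1}<g_j/2$ for $j\ge2$. Two summations by parts express $g_1-g_2/2+\sum_{j\ge1}g_j\cos j\theta$ as a nonnegative combination of Fejér kernels. Therefore
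$$g(z)\ge g_0-g_1+\frac{g_2}2=\frac{305}{189}>1.6\qquad(|z|=5/2).\tag{17}$$
This gives $A\ge1.6$.

For $s>0$, the Fresnel integral and the substitution $w=u^2-1$ give
$$\psi(s)=2-\sqrt{\frac\pi s}\cos\Big(s-\frac\pi4\Big)+\int_0^\infty\frac{\cos sw}{\sqrt{1+w}}dw.$$
After two integrations by parts, the last integral equals
$$\frac3{4s^2}\int_0^\infty(1-\cos sw)(1+w)^{-5/2}dw,$$
which lies in $[0,s^{-2}]$. Thus $\psi(7)<2-0.668+1/49<1.36$, and $\psi(s)\to2$ as $s\to\infty$. So $b_*=\min_{s\ge5/2}\psi(s)$ exists and is less than $1.36$.

The function $\sqrt{\pi/s}\cos(s-\pi/4)$ is nonpositive on $[5/2,7\pi/4]$ and tends to zero at infinity. At its maximum point on $[5/2,\infty)$, the cosine is positive and $\tan(s-\pi/4)=-1/(2s)>-0.1$. Hence $s>9\pi/4-0.1>6.9$, and the maximum is less than $\sqrt{\pi/6.9}<0.68$. Therefore $b_*>1.32$.

It remains to show that $B=b_*$. If $b<b_*$, every point $is$ with $\psi(s)<b$ lies in $D_{5/2}$. Its component in $\{g<b\}$ is bounded, by (17). If $b_*<b<1.6$, take $s\ge5/2$ with $\psi(s)=b_*$. By (17), the component of $\{g<b\}$ containing $is$ does not contain $0$. It is therefore unbounded, by (6). Hence $B=b_*$. ∎
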